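# Grinding Without an Oracle: Tight Stackelberg Regret Against Bounded Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification under the $0$–$1$ loss, when agents with private utilities can move their features by at most $\delta$. Chen, Liu and Podimata stated a data-dependent Stackelberg regret bound for this problem, assuming an oracle that knows how an agent would answer undeployed classifiers. We show that their bound fails as stated. We replace it with two guarantees that need no oracle and are optimal up to logarithmic factors in every fixed dimension $d$.

Against arbitrary $\delta$-bounded agents, the minimax regret to a region occupying a fraction $v$ of the action space is $\tilde\Theta(\sqrt T+\min\{T,\sqrt{T/v},(\delta T^2/v)^{1/3}\})$. Against smoothed agents who value acceptance and have arbitrary private costs, the minimax Stackelberg regret to the best halfspace is $\tilde\Theta(\sqrt T+\delta^{d/(d+2)}T^{(d+1)/(d+2)})$. The second lower bound holds even if only negative agents manipulate and each has at most two possible misreports.

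## 1 Introduction

A lender who publishes a scoring rule changes the applications that she receives. One applicant moves a balance between cards, another asks a relative for a short-term deposit, and a third has no such option. None of them can alter his profile by much, but each has his own means of altering it. The lender sees what an applicant did when facing her rule. To find a better rule, she must work out what he would have done when facing a different one.

Chen, Liu and Podimata [8, 9] observed that bounded manipulation answers part of this question. If reports stay within distance $\delta$ of the truth, one report determines the loss of every hyperplane that passes far from it. Their Grinding Algorithm uses this fact to cut the action space into polytopes. Their main theorem [8, Theorem 4.1] asserts regret $\sqrt T$, up to factors that are logarithmic in $T$ and in the volume of the smallest polytope. It assumes an *in-oracle*, whose answers depend on the agent's responses to all actions. They ask for guarantees under weaker oracles and conjecture a matching lower bound.

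The difficulty lies with the hyperplanes that pass close to the agent. This paper determines how much regret those hyperplanes cause.

### 1.1 Our Results and Techniques

We first show that the Grinding Algorithm has regret $T/2$ on an instance with two truthful agent types, where its stated bound is $O(\sqrt{T\log T})$ (Proposition 3.1). Our bounds are therefore not numerically smaller than the one stated in [8]. They correct it, remove the oracle, and come with matching lower bounds.

**All $\delta$-bounded agents.** Let $\Lambda$ be the sum, over timesteps, of the fraction of actions that pass within $3\delta$ of the true feature vector. Our Counting Algorithm competes with every region of relative volume $v$, with regret
$$\tilde O\Big(\sqrt T+\min\big\{(T\Lambda/v)^{1/3},\sqrt{T/v}\big\}\Big)$$
(Theorem 4.1). It does not need to know $\Lambda$, which is always $O(\delta T)$. The resulting dependence on $T$, $\delta$ and $v$ is optimal (Theorem 5.1).

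**Agents who value acceptance.** Our main result concerns the leading example of [8], a $0$–$1$ value minus an arbitrary cost. Here we compete with every individual halfspace. Our Local Grinding Algorithm has regret $\tilde O(\sqrt{T(1+\delta/\varepsilon)^d})$, plus the number of agents whom the comparator accepts or rejects by a margin of at most $\varepsilon$ (Theorem 4.2). This holds with high probability against adaptive adversaries. Under smoothing with parameter $\kappa$, it gives
$$\tilde O\Big(\sqrt T\,\big(1+\kappa\delta\sqrt T\big)^{d/(d+2)}\Big),$$
which is optimal in $T$, $\delta$ and $\kappa$ whenever $\kappa_d\le\kappa\le1/\delta$, for a constant $\kappa_d$ (Corollary 4.3 and Theorem 5.2).

The best valid guarantees that we know for this smoothed problem come from two general methods. A bandit algorithm on a net gives $\tilde O(\kappa^{d/(d+2)}T^{(d+1)/(d+2)})$; see [4, 16]. Exponential weights, charging a mistake to every action near the report, gives $\tilde O(\sqrt T+\kappa\delta T)$. For $d=2$, constant $\kappa$ and $\delta=T^{-1/4}$, both rates are $T^{3/4}$, whereas the minimax rate is $T^{5/8}$.

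The upper bound rests on the fact that distant hyperplanes can look alike inside one $\delta$-ball. We therefore keep a separate coarse partition of the action space for each small cell of the feature space. An optimistic bonus replaces the oracle. The lower bound hides a good classifier in the correlation between an agent's cheap misreport and whether he has an expensive one. A Fourier estimate shows that almost all other hyperplanes reveal very little about this correlation.

### 1.2 Related Work

Our work draws on strategic classification, learning with partial feedback, and geometric discrepancy.

Following Hardt et al. [12], Dong et al. [11] studied online strategic classification under conditions that make a surrogate loss convex. Ahmadi et al. [1] gave mistake bounds for costs shared by all agents. For a known manipulation graph and a finite class $\mathcal H$, Ahmadi, Blum and Yang [2] obtained regret $\tilde O(T^{3/4})$. Hutton, Melrod and Shao [14] improved this to the optimal $O(\sqrt{T\log|\mathcal H|})$. We use two ideas that appear in [14]: a rejected report is truthful, and it helps to estimate a shifted loss. In their model a truthful report reveals every classifier's loss, which is no longer so with private costs. Our acceptance-seeking agents are the bounded case of the model of Shao, Blum and Montasser [19], who treat realizable problems and prove $\tilde\Omega(|\mathcal H|)$ lower bounds for general manipulation sets.

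Jagadeesan, Zrnic and Mendler-Dünner [15] prove an upper bound for performative prediction with the same shape as our smoothed rate. They assume a fixed, Wasserstein-Lipschitz distribution map and a loss that is Lipschitz in the data. Their result thus covers neither the $0$–$1$ loss nor adversarial agents. Our smoothness condition follows dispersion [4] and smoothed online learning [13]. Our second estimator combines the pooling of EXP4 and the bonus of EXP3.P [3] with implicit exploration [17, 18]. Cohen, Hazan and Koren [10] showed that, in general, side observations can be useless when the feedback graph is hidden.

Finally, Lemma C.2 adapts the Fourier method of discrepancy theory [5] and the finite-differencing idea of Chazelle, Matoušek and Sharir [7].

## 2 Model

Features lie in the closed Euclidean unit ball $\mathcal X=B(0,1)\subset\mathbb R^d$. The action space is $\mathcal A=\mathbb S^{d-1}\times[-2,2]$, with uniform probability measure $\lambda$. An action $\alpha=(w,b)$ gives $z$ the score $\sigma_\alpha(z)=\langle w,z\rangle-b$ and accepts the halfspace $H_\alpha=\{\sigma_\alpha\ge0\}$. Using the feature cube of [8] instead changes only constants depending on $d$.

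At each timestep $t\in[T]$, where $T\ge2$:

1. The adversary selects features $x_t\in\mathcal X$, a label $y_t\in\{-1,+1\}$ and a measurable response map $r_t:\mathcal A\to\mathcal X$.
2. Without seeing these, the learner draws an action $\alpha_t$ and publishes it.
3. The agent reports $r_t(\alpha_t)$.
4. The learner sees the report and $y_t$, and incurs loss $\ell_t(\alpha_t)$.

Here $\ell_t(\alpha)=1$ if $\alpha$ misclassifies $r_t(\alpha)$, and $\ell_t(\alpha)=0$ otherwise. An *adaptive* adversary may use the past in step 1. Agents with $y_t=-1$ are called *spammers*.

Every agent is **$\delta$-bounded**: $\|r_t(\alpha)-x_t\|\le\delta$ for all $\alpha$, where $\delta\in[0,1]$ is known.

An agent is **acceptance-seeking** if he has a compact set $S_t$ with $x_t\in S_t\subseteq B(x_t,\delta)\cap\mathcal X$, reports a point of $S_t\cap H_\alpha$ when one exists, and reports $x_t$ otherwise. This describes any agent who maximizes $V\cdot\mathbb 1\{z\in H_\alpha\}-c_t(z)$ and breaks ties toward acceptance, where $c_t$ is lower semicontinuous, zero at $x_t$ and positive elsewhere. In that case $S_t=\{c_t\le V\}$. An acceptance-seeking agent is accepted exactly when
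$$\operatorname{reach}_t(w):=\max_{z\in S_t}\langle w,z\rangle\ \ge\ b .$$

An adversary choosing such agents is **$\kappa$-smooth**, for $\kappa\ge1$, if $\operatorname{reach}_t(w)$ has density at most $\kappa$ given the past, for every unit vector $w$. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. It suffices that $x_t$ have density at most $\kappa/\omega_{d-1}$ given the past and the displacement set $S_t-x_t$.

The symbols $c_d,C_d$ denote positive constants that depend only on $d$ and may change between occurrences. The notation $\tilde O$ hides these constants and logarithmic factors.

## 3 Regret Notions

We use two benchmarks. The second makes explicit the role played by volume in [8].

**Definition 3.1** (Stackelberg Regret). $\mathcal R(T)=\sum_t\ell_t(\alpha_t)-\min_{\alpha\in\mathcal A}\sum_t\ell_t(\alpha)$.

**Definition 3.2** (Stackelberg Regret to a Region). For $P\subseteq\mathcal A$ with $\lambda(P)>0$,
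$$\mathcal R(T,P)=\sum_t\ell_t(\alpha_t)-\frac1{\lambda(P)}\int_P\sum_t\ell_t(\alpha)\,d\lambda(\alpha).$$

We always have $\mathcal R(T,P)\le\mathcal R(T)$, with equality when $P$ consists of optimal actions. The polytopes of the Grinding Algorithm need not have this property, because the true loss can vary within a polytope.

**Proposition 3.1.** For every $d$ and $\delta>0$, there is an i.i.d. instance with truthful agents on which the Grinding Algorithm creates at most nine polytopes of positive volume, with volumes bounded below independently of $T$, and has $\mathbb E\,\mathcal R(T)=T/2$.

The proof is in Appendix A. It uses only the partition and the sampling rule, which are the same in [8] and [9].

## 4 The Counting and Local Grinding Algorithms

### 4.1 Arbitrary Bounded Agents

**Counting Algorithm Overview.** If an action passes more than $2\delta$ from the report, the learner knows its loss. For a closer action she can either assume a mistake, which adds bias, or use a bandit estimate, which adds variance. She assumes a mistake unless the action has been close on many past timesteps. This choice depends only on the past, so she never needs the probability of observing a loss.

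> **Algorithm 1: Counting.** Input: $v\in(0,1/2]$.
>
> Set $N=\lceil v^{-1}\ln T\rceil$ and $L=\ln N$. Draw $a_1,\dots,a_N$ independently from $\lambda$, and set all counters $n_i=0$. For $t=1,\dots,T$:
>
> 1. Set $\tau_t=\min\{(LT\sum_in_i)^{1/3},\sqrt{LTN}\}$ and $\eta_t=L/\sqrt{LT+\tau_t^2}$. Call $i$ *heavy* if $n_i>\tau_t$, and *light* otherwise.
> 2. Draw $I_t$ from $p_t(i)\propto\exp(-\eta_t\sum_{s<t}\hat\ell_s(i))$. Play $a_{I_t}$ and observe the report $r$. Call $i$ *close* if $|\sigma_{a_i}(r)|\le2\delta$.
> 3. For heavy $i$, set $\hat\ell_t(i)=\ell_t(a_i)\mathbb 1\{I_t=i\}/p_t(i)$. For light $i$, set $\hat\ell_t(i)=1$ if $i$ is close, and $\hat\ell_t(i)=\ell_t(a_i)$ otherwise.
> 4. Increment $n_i$ for every close $i$.

**Theorem 4.1.** Fix any sequence of $\delta$-bounded agents, and let $\Lambda=\sum_t\lambda\{\alpha:|\sigma_\alpha(x_t)|\le3\delta\}\le\frac32\delta T$. For every $P$ with $\lambda(P)\ge v$, Algorithm 1 satisfies
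$$\mathbb E\,\mathcal R(T,P)\le2+2\sqrt{LT}+3\min\Big\{(LTN\Lambda)^{1/3},\ \sqrt{LTN}\Big\}.$$

The displayed bound does not depend on $d$. It holds for any probability measure $\lambda$ on halfspaces, including the normalized Lebesgue measure of [8].

### 4.2 Acceptance-Seeking Agents

**Local Grinding Algorithm Overview.** Fix a resolution $\varepsilon\in(0,2]$ and put $D=\max\{\delta,\varepsilon\}$. Tile $\mathbb R^d$ with half-open cubes of diameter $D$, called *cells*, and write $c_Q$ for the center of cell $Q$. A ball of radius $\delta$ meets at most $J=(2\sqrt d+2)^d$ cells. Each cell groups together the actions that treat its neighborhood almost identically.

**Definition 4.1** (Local Classes). For a cell $Q$, the sets $\{\alpha:\sigma_\alpha(c_Q)>2D\}$ and $\{\alpha:\sigma_\alpha(c_Q)<-2D\}$ are the two *outer* classes. Use a cubic grid to partition $\mathbb S^{d-1}$ into at most $C_d(D/\varepsilon)^{d-1}$ pieces of diameter at most $\varepsilon/(8D)$. Partition $[-2D,2D]$ into $\lceil16D/\varepsilon\rceil$ equal intervals. The remaining actions are classified by the piece containing $w$ and the interval containing $\sigma_\alpha(c_Q)$. We write $\alpha\sim_Q\alpha'$ for actions in the same class.

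Each cell has at most $K=C_d(D/\varepsilon)^d$ classes. The algorithm plays from a net $\mathcal N$ of size $N\le C_d\varepsilon^{-d}$, chosen so that every $(w,b)\in\mathcal A$ has a *net point* $(w',b')$ with $\|w-w'\|+|b-b'|\le\varepsilon/2$. For a distribution $p$ on $\mathcal N$, let $p^Q(\alpha)$ be the mass of the $\sim_Q$-class of $\alpha$.

A rejection reveals $x_t$, and hence the relevant partition. An acceptance only locates $x_t$ among $J$ cells. We therefore build estimates from rejections alone, and add a bonus that is large enough for every cell consistent with the report.

> **Algorithm 2: Local Grinding.** Input: $\varepsilon\in(0,2]$ and $\zeta\in(0,1)$.
>
> Set $L=\ln(2N/\zeta)$, $\eta=\frac14\min\{1,\sqrt{L/(JKT)}\}$ and $\gamma=2\eta$. Let $p_1$ be uniform on $\mathcal N$. For $t=1,\dots,T$:
>
> 1. Play $\alpha_t\sim p_t$, and observe the report $r$ and the label $y_t$.
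> 2. If $r$ is accepted, set $\hat f_t\equiv0$. Otherwise let $Q$ be the cell of $r$, and set $\hat f_t(\alpha)=\dfrac{y_t\,\mathbb 1\{\alpha\sim_Q\alpha_t\}}{p_t^Q(\alpha)+\gamma}$.
> 3. Set $\beta_t(\alpha)=\max\limits_{Q:\,Q\cap B(r,\delta)\ne\emptyset}\dfrac{\gamma}{p_t^Q(\alpha)+\gamma}$.
> 4. Update $p_{t+1}(\alpha)\propto p_t(\alpha)\exp\big(-\eta(\hat f_t(\alpha)-2\beta_t(\alpha))\big)$.

A timestep takes at most $C_d\varepsilon^{-d}$ arithmetic operations and involves no volume computation. For $\alpha=(w,b)$, define the number of marginal agents
$$m_\varepsilon(\alpha)=\#\{t:|\operatorname{reach}_t(w)-b|\le\varepsilon\}.$$

**Theorem 4.2.** Against any adaptive adversary choosing acceptance-seeking agents, with probability at least $1-\zeta$, Algorithm 2 satisfies, simultaneously for all $\alpha\in\mathcal A$,
$$\sum_t\ell_t(\alpha_t)-\sum_t\ell_t(\alpha)\ \le\ m_\varepsilon(\alpha)+16\sqrt{JKTL}\ \le\ m_\varepsilon(\alpha)+C_d\sqrt{T\Big(1+\frac\delta\varepsilon\Big)^d\ln\frac4{\varepsilon\zeta}}.$$

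**Corollary 4.3.** Against any adaptive $\kappa$-smooth adversary, Algorithm 2 with suitable $\varepsilon$ and $\zeta$ satisfies
$$\mathbb E\,\mathcal R(T)\le C_d\sqrt{T\ln(\kappa T)}\,\big(1+\kappa\delta\sqrt T\big)^{d/(d+2)}.$$

Complete proofs for this section are in Appendix B.

*Proof Sketch of Theorem 4.2.* Up to a term common to all actions, the loss is $y_t$ times the indicator of rejection. This vanishes whenever the cell of $x_t$ is in doubt. The quantity $\hat f_t(\alpha)$ estimates its average over the local class of $\alpha$, so the variance depends on $K$ rather than $N$. The term $\gamma$ keeps the estimates bounded but biases them. The bonus exceeds this bias whichever nearby cell contains $x_t$, and its average under $p_t$ is at most $\gamma JK$. Finally, all actions in the comparator's class agree unless the agent is marginal. ▲

## 5 Lower Bounds

Both theorems below apply to every randomized learner in the protocol of Section 2. Complete proofs are in Appendix C.

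**Theorem 5.1.** For every $T$, $\delta\in[0,1]$, $v\in(0,1/2]$ and every learner, there are a sequence of $\delta$-bounded agents and a region $P$ with $\lambda(P)\ge v$ such that
$$\mathbb E\,\mathcal R(T,P)\ge c_d\Big(\sqrt T+\min\big\{T,\ \sqrt{T/v},\ (\delta T^2/v)^{1/3}\big\}\Big).$$

Thus no oracle-free bound of order $\sqrt T$ can depend only logarithmically on volume. Taking $v=\delta/T$ also shows that $\delta$-boundedness alone permits linear Stackelberg regret for every $\delta>0$. Some behavioral assumption, such as the one in Theorem 4.2, is necessary.

**Theorem 5.2.** There is a constant $\kappa_d$ with the following property. For all $\kappa\ge\kappa_d$, $\delta\le1/\kappa$, $T$ and every learner, some i.i.d. $\kappa$-smooth population of acceptance-seeking agents forces
$$\mathbb E\,\mathcal R(T)\ge c_d\sqrt T\,\big(1+\kappa\delta\sqrt T\big)^{d/(d+2)}.$$
Only spammers manipulate, each has at most two misreports, and best responses are unique. The bound persists if $x_t$ is revealed after each timestep.

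*Proof Sketch.* Every spammer has a cheap misreport $z$, and about half of them also have an expensive fallback. We let the probability of having the fallback oscillate as $z$ crosses a thin slab around a hidden hyperplane $\theta$. The law of $z$ does not change, so reports of $z$ carry no information. When $z$ would be rejected, the learner sees only the oscillation averaged over the rejected side. This average nearly cancels for most hyperplanes, but it is positive for $\theta$. ▲

## 6 Discussion and Open Questions

We have determined the minimax regret, up to logarithmic factors and without an oracle, for two models of bounded strategic agents. Several questions remain.

The costs in Theorem 5.2 are not convex, and private convex costs might allow a smaller exponent. For $\kappa\delta>1$, our bounds give the right power of $T$ but do not settle the dependence on $\kappa$. Both algorithms need to know $\delta$, and we do not know the cost of adapting to it. Lastly, the constants in Theorems 4.2, 5.1 and 5.2 are at least exponential in $d$, and we have not tried to optimize them.

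## Appendix A: Supplementary Material for Section 3

*Proof of Proposition 3.1.* We use the coordinates of [8]. There $\alpha\in[-1,1]^{d+1}$, features lie in $[0,1]^d\times\{1\}$, and the prediction is the sign of $\langle\alpha,x\rangle$. Put $c=4\sqrt d\,\delta$. After a report $r$, the algorithm cuts its polytopes along $\langle\alpha,r\rangle=\pm c$. It always plays a uniform point of some polytope of positive volume.

Fix distinct feature vectors $x^+,x^-$ with $\|x^+-x^-\|_1<c$. Each agent is truthful and is $(x^+,+1)$ or $(x^-,-1)$ with equal probability. Some action separates the two points and has loss zero. Only four cuts are ever made, which gives the claims about the polytopes.

Suppose that a polytope lies in $\{\langle\alpha,x\rangle\ge c\}$ or $\{\langle\alpha,x\rangle\le-c\}$ for some $x\in\{x^+,x^-\}$. Since $|\langle\alpha,x^+-x^-\rangle|<c$, its actions give both points the same label and have expected loss $1/2$.

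The one remaining polytope is invariant under $\alpha\mapsto-\alpha$. This map reverses both predictions for almost every $\alpha$, so a uniform point of that polytope also has expected loss $1/2$. The expected total loss is thus $T/2$, whatever weights the algorithm uses. ▲

## Appendix B: Supplementary Material for Section 4

We begin with two standard facts (see, e.g., [6]), and include their proofs.

**Lemma B.1** (Second Order Bound). Let $\eta_1\ge\dots\ge\eta_T>0$, and let $g_t\in\mathbb R^N$ satisfy $\eta_tg_t(i)\ge-1$. If $p_t(i)\propto\exp(-\eta_t\sum_{s<t}g_s(i))$, then for every $i$,
$$\sum_t\langle p_t,g_t\rangle\le\sum_tg_t(i)+\frac{\ln N}{\eta_T}+\sum_t\eta_t\langle p_t,g_t^2\rangle .$$

*Proof.* Let $\Phi_t(\eta)=-\eta^{-1}\ln\big(N^{-1}\sum_ie^{-\eta\sum_{s\le t}g_s(i)}\big)$. By the power mean inequality, $\Phi_t$ is non-increasing in $\eta$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
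$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\ge\langle p_t,g_t\rangle-\eta_t\langle p_t,g_t^2\rangle .$$
By monotonicity and $\Phi_0=0$, the left sides sum to at most $\Phi_T(\eta_T)\le\sum_tg_t(i)+\ln N/\eta_T$. ▲

**Lemma B.2.** Suppose that each $Z_t\in[0,1]$ has conditional mean at most $m$ given the past. Then $\sum_tZ_t\le2mT+\ln(1/\zeta)$ with probability at least $1-\zeta$.

*Proof.* Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_tZ_t-2mT)\le1$. Apply Markov's inequality. ▲

### B.1 Proof of Theorem 4.1

If $i$ is not close, then $r$ and $r_t(a_i)$ are on the same side of $a_i$, because they are within $2\delta$ of each other. So the estimates are computable.

Condition on $a_1,\dots,a_N$, and let $\mathbb E_t$ be expectation given the past. The thresholds $\tau_t$ are non-decreasing, so Lemma B.1 applies to $\hat\ell_t$.

*Bias.* The set of heavy indices is determined before $I_t$ is drawn, so heavy estimates are unbiased. Light estimates are at least the true loss. Hence $\mathbb E_t\ell_t(\alpha_t)\le\mathbb E_t\langle p_t,\hat\ell_t\rangle$.

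A light estimate exceeds the true loss only if $i$ is close. On each such timestep $n_i\le\tau_T$, and $n_i$ is then incremented. This happens at most $\tau_T+1$ times, so
$$\mathbb E\sum_t\hat\ell_t(i)\le\sum_t\ell_t(a_i)+\mathbb E\,\tau_T+1 .$$

*Variance.* At most $\tau_t^2/(LT)$ indices are heavy. This is immediate if $\tau_t=\sqrt{LTN}$ or if all counters vanish. Otherwise their number is at most $\sum_in_i/\tau_t=\tau_t^2/(LT)$.

Each heavy index contributes at most $1$ to $\mathbb E_t\langle p_t,\hat\ell_t^2\rangle$, and the light indices together contribute at most $1$. Therefore
$$\eta_t\,\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le\eta_t\Big(1+\frac{\tau_t^2}{LT}\Big)=\frac{\sqrt{LT+\tau_t^2}}T .$$
Since $L/\eta_T=\sqrt{LT+\tau_T^2}$, Lemma B.1 gives, for every $i$,
$$\mathbb E\sum_t\ell_t(\alpha_t)\le\sum_t\ell_t(a_i)+1+2\sqrt{LT}+3\,\mathbb E\,\tau_T .$$

*Averaging over the sample.* A close index has $|\sigma_{a_i}(x_t)|\le3\delta$, so $\mathbb E\sum_in_i\le N\Lambda$ at all times. By concavity, $\mathbb E\,\tau_T\le\min\{(LTN\Lambda)^{1/3},\sqrt{LTN}\}$.

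The sample misses $P$ with probability at most $e^{-vN}\le1/T$, which contributes at most $1$. Otherwise we take for $a_i$ the first sample in $P$, whose law is $\lambda(\cdot\mid P)$. ▲

### B.2 Proof of Theorem 4.2

Assume $L\le JKT$, since otherwise the bound exceeds $T$. Let $Q_t$ be the cell of $x_t$. Now let $\mathbb E_t$ be expectation given the past and agent $t$.

Define $f_t(\alpha)=y_t\mathbb 1\{r_t(\alpha)\notin H_\alpha\}$. Then $\ell_t=f_t+\mathbb 1\{y_t=-1\}$, so $f_t$ and $\ell_t$ give the same regret. A rejected agent reports $x_t$, and therefore in all cases
$$\hat f_t(\alpha)=f_t(\alpha_t)\,\frac{\mathbb 1\{\alpha\sim_{Q_t}\alpha_t\}}{p_t^{Q_t}(\alpha)+\gamma}.\tag{1}$$
Put $g_t=\hat f_t-2\beta_t$. For $\alpha'\in\mathcal N$, let $\bar f_t(\alpha')$ be the $p_t$-weighted average of $f_t$ over the $\sim_{Q_t}$-class of $\alpha'$.

**Lemma B.3** (Local Agreement). Let $\alpha'$ be the net point of $\alpha=(w,b)$. Then $\sum_t\bar f_t(\alpha')\le\sum_tf_t(\alpha)+m_\varepsilon(\alpha)$.

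*Proof.* Consider a timestep with $|\max_{S_t}\sigma_\alpha|=|\operatorname{reach}_t(w)-b|>\varepsilon$. We have $|\sigma_\alpha-\sigma_{\alpha'}|\le\varepsilon/2$ on $\mathcal X$. So $\max_{S_t}\sigma_{\alpha'}$ has the same sign as $\max_{S_t}\sigma_\alpha$, and its absolute value exceeds $\varepsilon/2$.

Let $\alpha''\sim_{Q_t}\alpha'$, and note that $S_t\subseteq B(c_{Q_t},2D)$. If the class is outer, $\sigma_{\alpha'}$ and $\sigma_{\alpha''}$ have the same constant sign on $S_t$. Otherwise, on $S_t$,
$$|\sigma_{\alpha''}-\sigma_{\alpha'}|\le\frac\varepsilon4+2D\cdot\frac\varepsilon{8D}=\frac\varepsilon2 .$$
In both cases $f_t(\alpha'')=f_t(\alpha)$, so $\bar f_t(\alpha')=f_t(\alpha)$. On the other $m_\varepsilon(\alpha)$ timesteps the difference is at most $1$, as $f_t$ takes values in $\{0,y_t\}$. ▲

**Lemma B.4** (Optimism). With probability at least $1-\zeta/2$, every $\alpha'\in\mathcal N$ satisfies $\sum_tg_t(\alpha')\le\sum_t\bar f_t(\alpha')+L/\eta$.

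*Proof.* Fix $\alpha'$, omit it from the notation, and let $\pi=p_t^{Q_t}(\alpha')$. By (1),
$$\mathbb E_t\hat f_t=\frac{\pi\bar f_t}{\pi+\gamma}\le\bar f_t+\frac\gamma{\pi+\gamma},\qquad\mathbb E_t\hat f_t^2\le\frac1{\pi+\gamma},\qquad|\eta\hat f_t|\le\frac12 .$$
Using $e^x\le1+x+x^2$ for $x\le1$, and $\eta\le\gamma$, we obtain
$$\mathbb E_te^{\eta\hat f_t}\le\exp\Big(\eta\bar f_t+\frac{2\eta\gamma}{\pi+\gamma}\Big).$$
Whichever action is played, $x_t\in Q_t\cap B(r,\delta)$. Thus $\beta_t\ge\gamma/(\pi+\gamma)$ surely, and $\mathbb E_te^{\eta(g_t-\bar f_t)}\le1$. Apply Markov's inequality to the product over $t$, and take a union bound over $\mathcal N$. ▲

**Lemma B.5** (The Learner's Loss). With probability at least $1-\zeta/2$, every $\alpha'\in\mathcal N$ satisfies
$$\sum_tf_t(\alpha_t)\le\sum_tg_t(\alpha')+L/\eta+2L+8\gamma JKT .$$

*Proof.* Let $Z_t=\gamma/(p_t^{Q_t}(\alpha_t)+\gamma)\in[0,1]$. Summing (1) over the class of $\alpha_t$ gives
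$$\langle p_t,\hat f_t\rangle=f_t(\alpha_t)(1-Z_t)\ge f_t(\alpha_t)-Z_t,\qquad\langle p_t,\hat f_t^2\rangle\le Z_t/\gamma .$$
For any cell $Q$, each class contributes at most $1$ to $\sum_\alpha p_t(\alpha)/(p_t^Q(\alpha)+\gamma)$. Hence $\mathbb E_tZ_t\le\gamma K$. Bounding the maximum in $\beta_t$ by a sum also gives $\langle p_t,\beta_t\rangle\le\gamma JK$.

Since $\beta_t\le1$ and $\eta\le1/4$, we have $\eta g_t\ge-1$, and
$$\eta\langle p_t,g_t^2\rangle\le2\eta\langle p_t,\hat f_t^2\rangle+8\eta\langle p_t,\beta_t\rangle\le Z_t+2\gamma JK .$$
Lemma B.1 now yields
$$\sum_tf_t(\alpha_t)\le\sum_tg_t(\alpha')+L/\eta+2\sum_tZ_t+4\gamma JKT .$$
By Lemma B.2, $\sum_tZ_t\le2\gamma KT+L$ with probability at least $1-\zeta/2$. ▲

Combining the three lemmas, with probability at least $1-\zeta$ the regret to every $\alpha$ is at most
$$m_\varepsilon(\alpha)+3L/\eta+16\eta JKT=m_\varepsilon(\alpha)+16\sqrt{JKTL}.$$
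This proves Theorem 4.2. ▲

### B.3 Proof of Corollary 4.3

Let $u=\kappa\delta\sqrt T$, and choose
$$\varepsilon=\frac{(1+u)^{d/(d+2)}}{\kappa\sqrt T},\qquad\zeta=\frac1T .$$
Then $1/(\kappa\sqrt T)\le\varepsilon\le2$ and $D/\varepsilon\le(1+u)^{2/(d+2)}$. It follows that
$$\sqrt{JKTL}\le C_d\sqrt{T\ln(\kappa T)}\,(1+u)^{d/(d+2)}.$$

If $\alpha'$ is the net point of $\alpha$, then $m_\varepsilon(\alpha)\le m_{2\varepsilon}(\alpha')$. By smoothness, each timestep counts toward $m_{2\varepsilon}(\alpha')$ with conditional probability at most $4\kappa\varepsilon$. Lemma B.2 and a union bound show that, with probability at least $1-1/T$,
$$\sup_\alpha m_\varepsilon(\alpha)\le\min\{T,\ 8\kappa\varepsilon T+\ln(NT)\}\le8\sqrt T(1+u)^{d/(d+2)}+\sqrt{T\ln(NT)}.$$
Now apply Theorem 4.2. The two failure events add at most $2$ to the expected regret. ▲

## Appendix C: Supplementary Material for Section 5

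Both proofs compare a null population, indexed by $0$, with alternatives indexed by $\theta\sim\mu$. Agents are drawn i.i.d. from the population. Under population $\theta$, let $\bar\ell_\theta(\alpha)$ be the expected loss of $\alpha$, and let $O_\theta(\alpha)$ be the law of the feedback when $\alpha$ is played. The next lemma is the usual change-of-measure argument [3].

**Lemma C.1.** Let $U_\theta\subseteq\mathcal A$ and $q>0$. Suppose that for every $\alpha$,
$$\mu\{\theta:\alpha\in U_\theta\}\le q,\qquad\int\mathrm{KL}\big(O_0(\alpha)\,\|\,O_\theta(\alpha)\big)\,d\mu(\theta)\le\frac{2q^2}T .$$
Then, under some population $\theta$, the learner plays in $U_\theta$ at most $2qT$ times in expectation.

*Proof.* Under the null population, the expected number of plays in $U_\theta$ has $\mu$-average at most $qT$. By the chain rule, the divergence between the null and alternative transcripts has $\mu$-average at most $2q^2$. By Pinsker's and Jensen's inequalities, their total variation distance has $\mu$-average at most $q$. Changing the measure therefore adds at most $qT$ on average. ▲

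### C.1 Proof of Theorem 5.1

First take truthful agents at the origin, labeled by fair coins. Every learner has expected loss $T/2$. The better of the regions $\{b\le0\}$ and $\{b>0\}$ has loss $T/2-\frac12|\sum_ty_t|$. So some label sequence forces regret $\Omega(\sqrt T)$.

Next let
$$\tau=\min\{1,\ (vT)^{-1/2},\ (\delta/(vT))^{1/3}\},\qquad q=2^{-d-4}.$$
It remains to force regret $c_d\tau T$. We may assume $\tau^2T\ge16/q$, as otherwise the first construction suffices. Put
$$\rho=\tau^2vT\le1,\qquad\Delta=q\tau/4,\qquad n=\lfloor\tau^2T/8\rfloor\ge\tau^2T/16 .$$
The actions with $|b|\le\rho/4$ have measure $\rho/8$. Split them according to $b$ into regions $U_1,\dots,U_n$ of equal measure, which is at least $v$.

*The populations.* In all populations, $x$ is uniform in $B(0,\rho)$ and $y$ is an independent fair coin. Null agents are truthful. Agents of population $j$ are truthful unless $\alpha=(w,b)\in U_j$. In that case write $x=x_\perp+sw$ with $x_\perp\perp w$, let $l=\sqrt{\rho^2-\|x_\perp\|^2}$, and set
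$$r(\alpha)=x+y\Delta(l-|s|)\,w .$$
The displacement is at most $\Delta\rho\le\tau^3vT\le\delta$. These are best responses for a utility of the form value minus cost, as in [8]: take value $\mathbb 1\{z=r(\alpha)\}$ and cost $\frac12\mathbb 1\{z\ne x\}$.

*Information.* Given $(x_\perp,y)$, the coordinate $s$ is uniform on $[-l,l]$. The response maps this interval onto itself, with slopes $1+\Delta$ and $1-\Delta$ on its two halves, in some order. So for $\alpha\in U_j$,
$$\mathrm{KL}\big(O_0(\alpha)\,\|\,O_j(\alpha)\big)=\sum_\pm\frac{1\pm\Delta}2\ln(1\pm\Delta)\le\Delta^2 .$$
The divergence is zero for $\alpha\notin U_j$. Since $1/n\le q$ and $\Delta^2/n\le q^2/T$, Lemma C.1 applies with $j$ uniform.

*Losses.* Outside $U_j$ we have $\bar\ell_j=1/2$. Inside it,
$$\tfrac12-\bar\ell_j(\alpha)=\tfrac12\Pr\big[|s-b|\le\Delta(l-|s|)\big]\le\Delta/2 .$$
The event in brackets holds whenever $\|x_\perp\|\le\rho/2$ and $|s-b|\le\Delta\rho/4$, because then $l-|s|\ge\rho/4$. These two conditions hold together with probability at least $2^{-d}\Delta/4$. Hence $\frac12-\bar\ell_j\ge2q\Delta$ on $U_j$.

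For the index $j$ given by Lemma C.1,
$$\mathbb E\,\mathcal R(T,U_j)\ge2q\Delta T-\tfrac\Delta2\cdot2qT=q^2\tau T/4 .$$
Some fixed sequence of agents attains at least this average. ▲

### C.2 A Cancellation Lemma

Define the $d$-th order finite difference
$$\psi(t)=2^{-d-1}\sum_{k=0}^d(-1)^k\binom dk\mathbb 1\{k-1\le t<k\}.$$
Then $|\psi|\le1/4$, and on the negative axis $\psi=2^{-d-1}\mathbb 1_{[-1,0)}$. With the convention $\hat F(\xi)=\int F(u)e^{-i\langle\xi,u\rangle}du$,
$$|\hat\psi(t)|\le2^{-d-1}|1-e^{-it}|^d\le\min\{1,|t|\}^d.\tag{2}$$

**Lemma C.2.** Let $E\subseteq B(0,1)$ be convex, let $h>0$, and put $\Gamma(w,s)=\int_E\psi\big((\langle w,u\rangle-s)/h\big)\,du$. Then
$$\int_{\mathbb S^{d-1}}\int_{\mathbb R}\Gamma(w,s)^2\,ds\,dw\le C_dh^{d+2}.$$
Here $dw$ is surface measure, or counting measure if $d=1$.

*Proof.* Let $F=\mathbb 1_E$. The Fourier transform of $\Gamma(w,\cdot)$ at $t$ is $h\,\hat\psi(-ht)\hat F(tw)$. By Plancherel's theorem and polar coordinates, the double integral equals
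$$\frac{h^{d+1}}\pi\int_{\mathbb R^d}\frac{|\hat\psi(h\|\xi\|)|^2}{(h\|\xi\|)^{d-1}}\,|\hat F(\xi)|^2\,d\xi .$$
By (2), the fraction is at most $\min\{1,h^2\|\xi\|^2\}\le3(1-e^{-h^2\|\xi\|^2/2})$.

For $Y\sim N(0,h^2I_d)$, Plancherel's theorem also gives
$$\int\big(1-e^{-h^2\|\xi\|^2/2}\big)|\hat F(\xi)|^2\,d\xi=\frac{(2\pi)^d}2\,\mathbb E\,\|F(\cdot+Y)-F\|_2^2 .$$
Every line parallel to $Y$ meets $E$ in an interval. Thus $\|F(\cdot+Y)-F\|_2^2\le2\omega_{d-1}\|Y\|$. Finally, $\mathbb E\|Y\|\le h\sqrt d$. ▲

### C.3 Proof of Theorem 5.2

Let $A_d=3\omega_{d-1}/\omega_d\ge1$, and set
$$\kappa_d=2A_d,\qquad\rho=A_d/\kappa\le\tfrac12,\qquad\varphi=\delta/\rho\le1 .$$

If $\varphi^2T<1$, the claimed bound is of order $\sqrt T$. It follows by taking truthful agents uniform in $B(0,\rho)$ with fair-coin labels, and comparing with the better of the accept-all and reject-all actions. So assume $\varphi^2T\ge1$. It suffices to force regret $c_d\sqrt T(\varphi\sqrt T)^{d/(d+2)}$.

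**The populations.** Fix a unit vector $e$ and let $\nu=\delta/8$. Draw $a$ uniformly from $B(0,\rho)$ and, independently, $u$ uniformly from $B(0,1)$. Set
$$x=a-4\nu e,\qquad z=a+\nu u,\qquad z'=a+4\nu e .$$
These three points are distinct and lie in $\mathcal X\cap B(x,\delta)$. For $w$ in the cap $W=\{w\in\mathbb S^{d-1}:\langle w,e\rangle\ge1/2\}$,
$$\langle w,x\rangle+\nu\le\langle w,z\rangle\le\langle w,z'\rangle-\nu.\tag{3}$$

The label is an independent fair coin. A non-spammer is truthful, and is located at $z$ or $z'$ with equal probability. A spammer has true features $x$ and value $1$ for acceptance. He can report $z$ at cost $1/3$. If he *has the fallback*, he can also report $z'$ at cost $2/3$. Every other misreport costs $2$. He therefore reports the first accepted point available to him in the order $x,z,z'$, and reports $x$ if there is none.

In the null population, a spammer has the fallback with probability $1/2$, independently of $(a,u)$. Let $\mu$ be uniform on the actions $\theta=(w_0,b_0)\in W\times[-\rho/2,\rho/2]$, and let $h\in(0,1]$ be chosen below. In population $\theta$, given $(a,u)$, he has the fallback with probability $1/2-g_\theta$, where
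$$g_\theta=\mathbb 1\{\|u\|\le\tfrac12\}\;\psi\Big(\frac{\sigma_\theta(z)}{h\nu}\Big).$$
We reveal the true features after each timestep. For a spammer, this reveals $a$.

**Step 1: smoothness.** A spammer's reach is $\langle w,a\rangle$ plus a function of $u$ and the fallback indicator. The fallback probability lies in $[1/4,3/4]$. By Bayes' rule, given $u$ and the indicator, the density of $a$ is at most three times the uniform density. The reach therefore has density at most $3\omega_{d-1}/(\omega_d\rho)=\kappa$. A non-spammer's location is $a$ plus an independent vector, so the same bound holds for him.

**Step 2: null losses.** Call $z'$ a spammer's *last option* if he has the fallback, and $z$ otherwise. In the null population, the last option has the law of a non-spammer's location. A spammer is accepted if his last option is, and by (3) the converse holds when $w\in W$. Hence
$$\bar\ell_0(\alpha)\ge\tfrac12\ \text{ for all }\alpha,\qquad\bar\ell_0(\alpha)=\tfrac12\ \text{ if }w\in W.\tag{4}$$

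**Step 3: the size of the perturbation.** Fix $\alpha=(w,b)$. Let $\mathcal E_\alpha$ be the event $\{x\notin H_\alpha,\ z'\in H_\alpha\}$, which depends only on $a$. It implies $|\sigma_\alpha(a)|\le4\nu$, so $\Pr[\mathcal E_\alpha]\le C_d\varphi$. Define
$$G=G(\theta,\alpha,a)=\mathbb E_u\big[g_\theta\,\mathbb 1\{z\notin H_\alpha\}\big].$$
The fallback affects the response exactly when $\mathcal E_\alpha$ holds and $z\notin H_\alpha$. Thus
$$\bar\ell_\theta(\alpha)=\bar\ell_0(\alpha)-\tfrac12\,\mathbb E_a[\mathbb 1_{\mathcal E_\alpha}G].\tag{5}$$

For fixed $\alpha$ and $a$, the set $E=\{u:\|u\|\le\frac12,\ a+\nu u\notin H_\alpha\}$ is convex and does not depend on $\theta$. In the notation of Lemma C.2, $G=\Gamma(w_0,s)/\omega_d$ with $s=(b_0-\langle w_0,a\rangle)/\nu$. Under $\mu$, the pair $(w_0,s)$ has density at most $C_d\nu/\rho$. The lemma gives $\int G^2d\mu\le C_d\varphi h^{d+2}$ for every $a$. Consequently,
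$$\int\mathbb E_a[\mathbb 1_{\mathcal E_\alpha}G^2]\,d\mu\le C_d\varphi^2h^{d+2}.\tag{6}$$

**Step 4: the hidden action is good.** Take $\alpha=\theta$. If $z\notin H_\theta$, then $g_\theta$ vanishes unless $\|u\|\le1/2$ and $-h\nu\le\sigma_\theta(z)<0$. In that case $g_\theta=2^{-d-1}$, and $\mathcal E_\theta$ holds by (3). So
$$\mathbb E_a[\mathbb 1_{\mathcal E_\theta}G]=2^{-d-1}\Pr\big[\|u\|\le\tfrac12,\ -h\nu\le\sigma_\theta(z)<0\big].$$
Given $u$, the last condition places $\langle w_0,a\rangle$ in an interval of length $h\nu$ inside $[-3\rho/4,3\rho/4]$. On that range, $\langle w_0,a\rangle$ has density at least $c_d/\rho$. By (4) and (5), there is a constant $c'_d>0$ such that, for every $\theta$,
$$\bar\ell_\theta(\theta)\le\tfrac12-\Delta,\qquad\Delta:=c'_d\,h\varphi.\tag{7}$$

**Step 5: a fixed action is rarely good.** Let $U_\theta=\{\alpha:\bar\ell_\theta(\alpha)<\frac12-\frac\Delta2\}$. By (4) and (5), $\alpha\in U_\theta$ implies $\mathbb E_a[\mathbb 1_{\mathcal E_\alpha}G]>\Delta$. Markov's inequality, Cauchy–Schwarz and (6) give
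$$\mu\{\theta:\alpha\in U_\theta\}\le\frac{\Pr[\mathcal E_\alpha]\cdot C_d\varphi^2h^{d+2}}{\Delta^2}\le C_dh^d.\tag{8}$$

**Step 6: a fixed action reveals little.** The label, the pair $(a,u)$ and the non-spammers have the same law in all populations. So the feedback can differ only for a spammer for whom $\mathcal E_\alpha$ holds. Condition on such a value of $a$, and let $p=\Pr_u[z\notin H_\alpha]$.

On $\{z\in H_\alpha\}$ he reports $z$, and this part of the law is identical in all populations. The remaining mass $p$ is split between $z'$ and $x$. The split is $(p/2,\,p/2)$ in the null population and $(p/2-G,\,p/2+G)$ in population $\theta$.

If $G=0$, the conditional divergence is zero. Otherwise some $u$ with $\|u\|\le1/2$ has $z\notin H_\alpha$, and hence so does every $u$ with $\langle w,u\rangle\le-1/2$. These include the ball $B(-3w/4,1/4)$, so $p\ge4^{-d}$. Since $|G|\le p/4$, the conditional divergence is
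$$-\frac p2\ln\Big(1-\frac{4G^2}{p^2}\Big)\le\frac{4G^2}p\le4^{d+1}G^2 .$$
With (6), this gives, for every $\alpha$,
$$\int\mathrm{KL}\big(O_0(\alpha)\,\|\,O_\theta(\alpha)\big)\,d\mu\le C_d\varphi^2h^{d+2}.\tag{9}$$

**Step 7: conclusion.** Choose $h=c''_d(\varphi^2T)^{-1/(d+2)}$, with $c''_d\le1$ small enough that (8) is at most $1/4$ and (9) is at most $1/(8T)$. Lemma C.1 with $q=1/4$ yields a population $\theta$ under which the learner plays outside $U_\theta$ at least $T/2$ times in expectation.

By (7), each such play has expected loss at least $\inf_\alpha\bar\ell_\theta(\alpha)+\Delta/2$. Every other play has expected loss at least $\inf_\alpha\bar\ell_\theta(\alpha)$. Also $\mathbb E\min_\alpha\sum_t\ell_t(\alpha)\le T\inf_\alpha\bar\ell_\theta(\alpha)$. Therefore
$$\mathbb E\,\mathcal R(T)\ge\frac{\Delta T}4=c_d\sqrt T\,\big(\varphi\sqrt T\big)^{d/(d+2)}.$$
Since $\varphi=\kappa\delta/A_d$ and $\varphi\sqrt T\ge1$, the theorem follows. ▲
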